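# Invariants and Identifiability from Stationary Covariance in Linear SDEs with Latent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor analysis explains correlations by a few hidden variables, and its fit can be tested through polynomial constraints on the covariance matrix, called invariants. When the data are equilibrium snapshots of a linear stochastic differential equation (SDE), the classical rank constraints fail. Hansen (2025) posed the problem of characterizing the invariants that replace them. We first solve this problem for one factor and any number $n$ of observed variables. The invariants are Kelley's pentads, known from the static *two*-factor model, together with the condition that $n$ explicit points lie on a cuspidal curve. Next, we treat $k\ge 2$ factors. We determine the dimension of the model for all $n$, show that invariants exist exactly when $n\ge 2k+4$, and construct a complete system of invariants once $n\ge 2k^2+13k+3$. Finally, we show that the model has no rotational ambiguity. For $n\ge 2k+5$, one Gaussian covariance matrix generically determines all loadings and self-drifts, up to the time unit and the order and signs of the factors.

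## 1 Introduction

Hidden common causes are often detected through the constraints they place on a covariance matrix. With one static factor every tetrad $\sigma_{ij}\sigma_{lm}-\sigma_{im}\sigma_{lj}$ vanishes, and with $k$ factors every off-diagonal block has rank at most $k$. Such constraints underlie goodness-of-fit tests (Drton et al., 2007) and methods for learning latent causal structure (Silva et al., 2006; Sullivant et al., 2010). Many data sets, however, record each unit of a dynamical system once, at equilibrium. Stationary SDEs are a causal model for such data (Varando and Hansen, 2020; Lorch et al., 2024).

For a linear SDE, the stationary covariance solves the continuous Lyapunov equation. Hansen (2025, Example 3.2) computed it for one hidden root with observed children and found that the tetrads do not vanish in general. He concluded: "It is an open problem to characterize invariants for factor models based on the Lyapunov equation."

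The failure of the tetrads has a useful counterpart. Garcez Vicente and Salehkaleybar (2026) observed that two root instruments acting on the same vertex give independent covariance directions when their self-drifts differ. They turned this into generic rank statements by specializing the drift until the relevant matrix becomes block triangular. A factor graph has no observed roots, so their instrumental-variable theorems do not apply to it. Nevertheless, the same mechanism works for the *children* of a hidden root.

In this paper, we use that mechanism to solve Hansen's problem. Children with different self-drifts see one factor in different ways, which removes the classical constraints and creates new ones. Our main contributions are:

- We characterize the invariants of the one-factor model for every number of observed variables (Theorem 1 and Corollary 1).
- We determine the dimension of the $k$-factor model for all $n$ and $k$ (Theorem 2). The proof adds one factor and two children with distinct self-drifts at a time.
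- We give a rank constraint that replaces the vanishing of minors (Theorem 3). For $n\ge2k^2+13k+3$ it leads to a polynomial-time recovery procedure and a complete system of invariants (Theorem 4).
- We prove generic identifiability without rotational ambiguity for $n\ge2k+5$, finite identifiability for $n=2k+4$, and non-identifiability for $n\le2k+3$ (Theorem 5).

## 2 Related Work

**Stationary diffusions and hidden variables.** Under full observation, Dettling et al. (2023) characterized global identifiability of the drift when the diffusion matrix is known. Boege et al. (2025) characterized conditional independence, and Améndola et al. (2025) gave defining equations for simple graphs. Later work uses non-Gaussian noise (Recke and Hansen, 2026), interventions (Salehkaleybar, 2026) or nonlinear drifts (Schwank and Drton, 2026). With latent variables, van Seeventer and Salehkaleybar (2026) identify signs of effects, and Garcez Vicente and Salehkaleybar (2026) identify drift coefficients from observed root instruments.

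For factor graphs, the closest result we know is Hansen's one-factor covariance formula and his observation about tetrads. Our setting is Gaussian and observational, the noise variances are unknown, and every root is hidden.

**Algebraic factor analysis.** Kelley (1935) found the pentad, a quintic invariant of the static two-factor model. Drton et al. (2007) computed the dimension of static factor models and many of their invariants. Brouwer and Draisma (2011) proved that pentads and off-diagonal $3\times3$ minors generate all invariants for two factors. Static Gaussian loadings are determined only up to rotation (Anderson and Rubin, 1956). Distinct autocorrelations remove this ambiguity when lagged covariances are observed (Belouchrani et al., 1997). Theorem 5 needs no lags.

**Borrowed techniques.** Besides the specialization method described above, we use four known ideas.

- Solutions of Lyapunov equations with low-rank forcing have low displacement rank (Kailath and Sayed, 1995). Liesen and Luce (2016) recover the unknown nodes of an ordinary Cauchy matrix.
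- Entrywise products of rows expose hidden algebraic structure, as in attacks on Reed–Solomon cryptosystems (Couvreur et al., 2014).
- A rational inverse of a parametrization gives its ideal up to saturation (Boege and Solus, 2024).
- Local uniqueness after deleting any one vertex can imply global uniqueness, as in rigidity theory (Tanigawa, 2015).

## 3 Preliminaries

### 3.1 Stochastic differential equations

Let $Y(t)\in\mathbb R^k$ be hidden and $X(t)\in\mathbb R^n$ observed, with $k\ge1$ and

$$dY=M_Y Y\,dt+C_Y^{1/2}\,dW_0,\qquad dX_i=(-a_iX_i+m_i^\top Y)\,dt+\sqrt{c_i}\,dW_i .$$

The Brownian motions are independent, $M_Y$ is stable, $C_Y$ is positive definite, and $a_i,c_i>0$. All parameters are unknown. We observe the stationary covariance $\Sigma$ of $X$.

#### 3.1.1 Graphical Representation

The drift graph has an edge from every factor to every observed node and a self-loop at every node. There are no edges between observed nodes. If $M_Y$ and $C_Y$ are diagonal, the factors are independent roots, and $k=1$ is Hansen's example. Edges between factors do not enlarge the model.

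**Lemma 1 (Parametrization).** *The possible matrices $\Sigma$ are exactly*

$$\Sigma_{ij}=\sum_{h=1}^k u_{ih}u_{jh}\,\frac{a_i+a_j+q_h}{a_i+a_j}+\delta_{ij}\frac{c_i}{2a_i},\tag{1}$$

*with $a_i,c_i,q_h>0$ and $u_{ih}\in\mathbb R$. Each arises from independent roots of unit variance, with self-drifts $-q_h/2$ and edge weights $m_{ih}=(a_i+q_h/2)u_{ih}$.*

*Proof.* Change the latent coordinates so that $\operatorname{Cov}(Y)=\mathrm{Id}$ and $C_Y=Q:=\operatorname{diag}(q)$. Put $u_i=\operatorname{Cov}(Y,X_i)$. The three blocks of the Lyapunov equation are

$$M_Y+M_Y^\top=-Q,\qquad m_i=(a_i-M_Y)u_i,\qquad (a_i+a_j)\Sigma_{ij}=m_i^\top u_j+u_i^\top m_j+\delta_{ij}c_i .$$

Substitution gives (1). For the converse, take $M_Y=-Q/2$. ∎

#### 3.1.2 Problem Formulation

Write $\theta=(a,U,q)$, where $U$ has rows $u_i^\top$, and let $A=\operatorname{diag}(a)$. Let $\sigma=\varphi(\theta)$ be the vector of off-diagonal entries in (1). The map $\varphi$ is defined for all complex $\theta$ with $a_i+a_j\ne0$ for $i\neq j$. Let $V_{n,k}$ be the Zariski closure of its image, $d(n,k)$ the dimension of $V_{n,k}$, and $\mathcal I_{n,k}$ its prime ideal.

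An *invariant* is a polynomial that vanishes on all matrices (1). The $c_i$ move the diagonal freely, and the admissible real parameters are Zariski dense. Hence the invariants are generated by $\mathcal I_{n,k}$.

**Definition 1 (Complete system).** Polynomials $p_1,\dots,p_r\in\mathcal I_{n,k}$ form a *complete system* if, for some $\eta\notin\mathcal I_{n,k}$, all their common zeros with $\eta\neq0$ lie in $V_{n,k}$.

By the Nullstellensatz, $f\in\mathcal I_{n,k}$ then holds exactly when a power of $\eta f$ lies in $\langle p_1,\dots,p_r\rangle$.

**Definition 2 (Generic identifiability).** Two parameters are *equivalent* if they differ by a time rescaling $(a,q)\mapsto(ca,cq)$, a permutation of the factors, and sign changes of columns of $U$. The model is *generically identifiable* if, for $\theta$ outside a proper algebraic subset, every $\theta'$ with $\varphi(\theta')=\varphi(\theta)$ is equivalent to $\theta$.

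We call a point *free* if its coordinates are algebraically independent over $\mathbb Q$. A constructible property defined over $\mathbb Q$ holds generically if and only if it holds at free points.

**Kernel functions and rank criteria.** Put

$$R(s)=(A+s)U+UQ,\qquad F(s)=(A+s)^{-1}R(s),$$

$$f_i(s,v)=(F(s)v)_i=u_i^\top v+\frac{u_i^\top Qv}{a_i+s}.$$

Then $\sigma_{ij}=f_i(a_j,u_j)$. Moreover $(a_i+a_j)\sigma_{ij}=N_{ij}$, where

$$N=AUU^\top+UU^\top A+UQU^\top=\begin{bmatrix}U&AU\end{bmatrix}\begin{pmatrix}Q&\mathrm{Id}\\ \mathrm{Id}&0\end{pmatrix}\begin{bmatrix}U&AU\end{bmatrix}^\top .\tag{2}$$

**Lemma 2 (Generic evaluation).** *If $r$ linearly independent rational functions are evaluated at $m$ generic points, the resulting matrix has rank $\min\{r,m\}$.*

*Proof.* While the rank is less than $r$, some nonzero combination vanishes at all points chosen so far. Choose the next point where it does not vanish. ∎

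By Lemma 2 and (2), all $2k\times2k$ minors of $N$ are generically nonzero, and all larger minors vanish.

**Lemma 3 (No vanishing minors).** *Let $I,J$ be disjoint index sets of equal size. Fix a vector $q\neq0$ and numbers $\epsilon,\gamma$ with $\gamma\ne0$. Then*

$$\det\big((\epsilon(a_i+a_j)+\gamma)\,\sigma_{ij}\big)_{i\in I,\,j\in J}$$

*is not identically zero in $(a,U)$. In particular, no off-diagonal minor of $\Sigma$ is an invariant.*

*Proof.* Fix a bijection $i\mapsto i'$ from $I$ to $J$. Multiply row $i$ by $a_i+a_{i'}$, and then set $a_{i'}=-a_i$, with the $a_i$ distinct. The matrix becomes diagonal, with entries $\gamma u_i^\top Qu_{i'}$. ∎

**Proofs.** Each theorem below is followed by a sketch. The Appendix contains the complete proofs.

## 4 Invariants of the One-Factor Model

In this section $k=1$ and $n\ge4$. We first build $n$ points from the covariances. We then state the invariants as conditions on those points.

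### 4.1 From Tetrads to Points

Let $\Omega$ be the set of $\sigma$ whose entries and tetrads are all nonzero. By Lemma 3, $V_{n,1}\cap\Omega$ is dense in $V_{n,1}$. For distinct $j,l\ge3$, define the tetrad

$$\tau_{jl}=\sigma_{12}\sigma_{jl}-\sigma_{2j}\sigma_{1l}.$$

For $4\le j<l\le n$, define

$$\pi_{jl}=(\tau_{3j}\tau_{jl}\tau_{l3}-\tau_{j3}\tau_{lj}\tau_{3l})/\sigma_{12}.$$

Expanding shows that $\pi_{jl}$ is Kelley's pentad on $\{1,2,3,j,l\}$, the twelve-term quintic displayed in Drton et al. (2007, Example 3).

For $\sigma\in\Omega$, put

$$x_3=1,\qquad x_j=\tau_{3j}/\tau_{j3}\quad(j\ge4),\qquad y_j=x_j\sigma_{2j}/\sigma_{1j}\quad(j\ge3).$$

Let $\mathbf L(\sigma)$ be the $(n-2)\times7$ matrix with rows

$$(x_j,\ y_j,\ x_j^2,\ x_jy_j,\ y_j^2,\ x_j^2y_j,\ x_jy_j^2),\qquad j=3,\dots,n.$$

Call a polynomial $\Phi(x,y)$ *biquadratic* if it has degree at most two in each variable. The kernel of $\mathbf L(\sigma)$ consists of the biquadratics whose curves in $\mathbb P^1\times\mathbb P^1$ pass through $(\infty,\infty)$, $(0,0)$ and all $(x_j,y_j)$.

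Write the discriminant of $\Phi$ with respect to $y$ as $\Delta(x)=\sum_{i=0}^4\delta_ix^i$, and set

$$g_2(\Phi)=12\delta_0\delta_4-3\delta_1\delta_3+\delta_2^2,$$

$$g_3(\Phi)=72\delta_0\delta_2\delta_4+9\delta_1\delta_2\delta_3-27\delta_0\delta_3^2-27\delta_1^2\delta_4-2\delta_2^3.$$

These are the classical invariants of a binary quartic. Both vanish if and only if $\Delta$ is zero or has a root of multiplicity at least three in $\mathbb P^1$ (Olver, 1999, Chapter 2). A general curve with this property has a cusp.

### 4.2 Characterization

**Theorem 1 (One factor).** *Let $\sigma\in\Omega$. Then $\sigma\in V_{n,1}$ if and only if*

1. *$\pi_{jl}=0$ for all $4\le j<l\le n$; and*
2. *some nonzero $\Phi\in\ker\mathbf L(\sigma)$ satisfies $g_2(\Phi)=g_3(\Phi)=0$.*

*Proof sketch.* The starting point is the identity

$$\frac{a_i+a_j+q}{a_i+a_j}=\frac{(a_i^2+qa_i)-(a_j^2+qa_j)}{a_i^2-a_j^2}.\tag{3}$$

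Thus $\sigma$ is a rescaled Loewner matrix, that is, a matrix of divided differences. On $\Omega$ the pentads characterize such matrices, and the tetrads recover the underlying points up to Möbius transformations. The points $(a_i^2,a_i^2+qa_i)$ lie on the curve $(y-x)^2=q^2x$. The transforms of this curve are dense in $\{g_2=g_3=0\}$. ∎

**Corollary 1 (Complete systems).** *After clearing denominators, the following are complete systems for $V_{n,1}$.*

- *For $n=5,6$: the pentads $\pi_{jl}$.*
- *For $n=7$: the pentads, and the resultant of $g_2$ and $g_3$ restricted to the two-dimensional kernel of $\mathbf L(\sigma)$.*
- *For $n\ge8$: the pentads, $g_2(\Phi_\sigma)$, $g_3(\Phi_\sigma)$, and $\Phi_\sigma(x_j,y_j)$ for $9\le j\le n$. Here the coefficients of $\Phi_\sigma$ are the signed maximal minors of the first six rows of $\mathbf L(\sigma)$.*

*Moreover, $d(4,1)=6$, $d(5,1)=9$ and $d(6,1)=12$.*

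**Remark 1.** On five variables, one dynamic factor and two static factors impose the same single equation. Six variables separate the two models, because the off-diagonal $3\times3$ minors vanish identically only in the static one (Lemma 3).

## 5 Invariants and Identifiability with Several Factors

We now allow any number of factors. We first count the constraints, then construct them, and finally turn to identification.

### 5.1 Dimension

**Theorem 2 (Dimension).** *For all $(n,k)\ne(5,1)$,*

$$d(n,k)=\min\left\{\binom n2,\ (n+1)(k+1)-2\right\}.$$

*Hence nonzero invariants exist if and only if $n\ge2k+4$ or $(n,k)=(5,1)$. At $n=2k+4$ the codimension is three.*

*Proof sketch.* We add one factor and two children that load heavily on it, so that the Jacobian becomes block triangular. Every old factor contributes two directions to the new block. They are independent because the new children have distinct self-drifts. Corollary 1 starts the induction. ∎

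### 5.2 A Second-Order Rank Constraint

For disjoint index sets $I,J$, let $\mathbf K_{I,J}$ be the matrix with entries $\sigma_{ij}\sigma_{i'j}$. Its rows are indexed by the pairs $i<i'$ in $I$, and its columns by $j\in J$.

**Theorem 3 (Rank of products).** *Let $m=|I|$. The generic rank of $\mathbf K_{I,J}$ on $V_{n,k}$ is*

$$\min\left\{|J|,\ \binom m2,\ km\right\}.$$

*If $m\ge2k+2$ and $|J|>km$, its minors of order $km+1$ are nonzero invariants.*

*Proof sketch.* The rows are the products $f_if_{i'}$, evaluated at the points $(a_j,u_j)$. Partial fractions and a relation at $s=\infty$ confine these products to a space of dimension $km$. The extension by one factor and two children shows that they span it when $m\ge2k+1$. ∎

For large enough $I$ and $J$, the number of factors is therefore generically $\operatorname{rank}(\mathbf K_{I,J})/|I|$.

### 5.3 A Complete System of Invariants

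Let $k\ge2$ and $n\ge n_k:=2k^2+13k+3$. Fix disjoint index sets with

$$|I|=2k+1,\qquad |J|=k(2k+2),\qquad |Z|=k-2,\qquad |B_1|=\dots=|B_4|=2k+1.$$

Put $B=B_1\cup\dots\cup B_4$, and fix $I_0\subset I$ of size $k+1$. The following procedure takes $\sigma$ as input.

1. For each $i\in Z\cup B$, find a nonzero $\nu^{(i)}\in\mathbb C^{I_0}$ such that the vector $\big(\sigma_{ij}\sum_{l\in I_0}\nu^{(i)}_l\sigma_{lj}\big)_{j\in J}$ lies in the row space of $\mathbf K_{I,J}$.

2. Take a basis of the three-dimensional space of linear forms that vanish at $\nu^{(i)}$ for all $i\in Z$. Apply it to $\nu^{(i)}$, $i\in B$, to obtain $z^{(i)}\in\mathbb C^3$. Find the cubic form $\Gamma$ vanishing at all $z^{(i)}$, and the matrix $E$ with $\nabla\Gamma(z)^\top Ez\equiv0$ and $\operatorname{tr}E=-1$. Let $\lambda_0,\lambda_1$ be left eigenvectors of $E$ for the eigenvalues $0,1$. Put $b_i=\lambda_0^\top z^{(i)}/\lambda_1^\top z^{(i)}$.

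3. Find the common root $\beta$ of the determinants of $\big((b_i+b_j+\beta)\sigma_{ij}\big)$ on $B_1\times B_2$ and on $B_3\times B_4$. Put $\hat a_i=b_i+\beta/2$ for $i\in B$. For $j\notin B$, solve the linear equation $\det\big((\hat a_i+\hat a_l)\sigma_{il}\big)=0$ for $\hat a_j$. Its rows are $B_1$, and its columns are $j$ and $2k$ elements of $B_2$.

4. Let $\hat A=\operatorname{diag}(\hat a)$. Complete the off-diagonal entries $(\hat a_i+\hat a_j)\sigma_{ij}$ to a matrix $\hat N$ of rank $2k$. Let the columns of $\hat U$ be a basis of $\{w\in\operatorname{col}\hat N:\hat Aw\in\operatorname{col}\hat N\}$. Find symmetric $k\times k$ matrices $P_0,P_1$ with
$$\hat N=\hat A\hat UP_0\hat U^\top+\hat UP_0\hat U^\top\hat A+\hat UP_1\hat U^\top.$$

Each step consists of linear systems. Solving them by Cramer's rule, with pivot minors that do not vanish identically on $V_{n,k}$, makes the outputs rational functions of $\sigma$.

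**Theorem 4 (Recovery and complete invariants).** *Let $k\ge2$ and $n\ge n_k$. For generic $\theta$ and $\sigma=\varphi(\theta)$, the procedure uses polynomially many arithmetic operations. For some $c\ne0$ it returns*

$$\hat a=ca,\qquad \hat UP_0\hat U^\top=UU^\top,\qquad \hat UP_1\hat U^\top=cUQU^\top.$$

*Let $p_{ij}$ be the numerator of*

$$\sigma_{ij}-\hat u_i^\top\Big(P_0+\frac{P_1}{\hat a_i+\hat a_j}\Big)\hat u_j,\tag{4}$$

*and let $\eta$ be the product of all denominators that occur. Then $\eta\notin\mathcal I_{n,k}$ and*

$$\mathcal I_{n,k}=\langle p_{ij}:i<j\rangle:\eta^\infty .$$

*Proof sketch.* Step 1 returns the normal vector to the column space of $F(-a_i)$, restricted to the rows $I_0$. These vectors lie on a cuspidal curve, and Step 2 reads off their parameters up to an affine map. Steps 3 and 4 use (2) to fix the shift and recover the remaining parameters. ∎

Simultaneous diagonalization of $P_0$ and $P_1$ then gives $U$ and $cq$, up to the order and signs of the factors.

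### 5.4 Identification without Rotation

Uniqueness holds with far fewer variables than the procedure uses.

**Theorem 5 (Identifiability).** *If $n\ge2k+5$, the model is generically identifiable. A generic fiber of $\varphi$ contains finitely many equivalence classes if $n=2k+4$, and infinitely many if $n\le2k+3$.*

*Proof sketch.* By Theorem 2, the first $n-1$ variables leave finitely many candidates. The last column of $\Sigma$ is a generic point of the variety swept out by the column spaces of $F(s)$. Every surviving candidate must therefore produce the same variety. We show that this variety determines the factors individually. ∎

**Remark 2.** For independent roots of unit variance, Lemma 1 then gives every edge weight and noise variance, up to the same equivalence. Distinct latent self-drifts are essential: if $q_g=q_h$, rotating columns $g$ and $h$ of $U$ leaves (1) unchanged. If the factors interact, the proof of Lemma 1 shows that the skew-symmetric part of $M_Y$ is not identifiable.

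## 6 Restrictiveness of the Results

The table compares the numbers of observed variables involved. Its first row follows from Drton et al. (2007, Theorem 2).

| Number of factors $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| First invariant, static model | 4 | 5 | 7 | 8 | 9 |
| First invariant, Lyapunov model | 5 | 8 | 10 | 12 | 14 |
| Unique loadings guaranteed from | 7 | 9 | 11 | 13 | 15 |
| Explicit complete system from | 5 | 37 | 60 | 87 | 118 |

For $k\ge2$ and $2k+4\le n<n_k$, we know the codimension exactly. In this range, however, we obtain the full ideal only by eliminating variables from $\mathcal I_{n_k,k}$. Our complete systems determine the ideal in the sense of Definition 1, and we do not claim that they generate it. We also leave open whether the finitely many solutions at $n=2k+4$ reduce to one.

## 7 Conclusion and Future Work

We studied factor models whose covariance solves the Lyapunov equation. For one factor, the invariants are the pentads and a cuspidal-curve condition. For several factors, we found the exact dimension, a second-order rank constraint and, for $n\ge n_k$, a complete system. The differences in self-drift that remove the classical rank constraints also remove the rotational ambiguity.

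All our statements concern the population covariance. Finite-sample guarantees will have to depend on how well the self-drifts are separated. Other open directions are the inequality constraints of the real model and efficient recovery with $n$ linear in $k$.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

**Loewner representations.** Say that points $p_i=(\xi_i,\zeta_i)\in\mathbb P^1\times\mathbb P^1$ *represent* $\sigma$ if the $\xi_i$ are distinct and

$$\sigma_{ij}=w_iw_j\,\frac{\det(\zeta_i,\zeta_j)}{\det(\xi_i,\xi_j)}\tag{5}$$

for some nonzero complex $w_i$. This does not depend on the choice of homogeneous coordinates. It is preserved by the group $\mathcal G=\mathrm{PGL}_2\times\mathrm{PGL}_2$.

Suppose that $\sigma\in\Omega$ has a representation. The $\zeta_i$ are distinct, since $\sigma_{ij}\neq0$. Using $\mathcal G$, arrange that

$$p_1=(\infty,\infty),\qquad p_2=(x'_2,y'_2)=(0,0),\qquad p_j=(x'_j,y'_j)\ \ (j\ge3),\qquad x'_3=1.$$

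With coordinates $(1,0)$ for $\infty$ and $(x,1)$ for $x$, we have $\sigma_{1j}=w_1w_j$. After multiplying all $y'_j$ by $\sigma_{12}/w_1^2$, the remaining equations in (5) become

$$\sigma_{12}\sigma_{jl}(x'_j-x'_l)=\sigma_{1j}\sigma_{1l}(y'_j-y'_l),\qquad 2\le j<l.\tag{6}$$

Conversely, any solution of (6) with distinct $x'_j$ gives a representation.

The pairs $(2,j)$ in (6) say that $y'_j=x'_j\sigma_{2j}/\sigma_{1j}$. The other pairs then say that

$$x'_j\tau_{jl}=x'_l\tau_{lj},\qquad 3\le j<l.\tag{7}$$

The pairs $(3,j)$ in (7) force $x'_j=x_j$, and hence $y'_j=y_j$. The other pairs in (7) are then equivalent to $\pi_{jl}=0$.

If the pentads vanish, the numbers $0,x_3,\dots,x_n$ are distinct. Indeed, each $x_j$ is nonzero, and $x_j=x_l$ would force the tetrad $\tau_{jl}-\tau_{lj}=\sigma_{1j}\sigma_{2l}-\sigma_{2j}\sigma_{1l}$ to vanish.

Thus $\sigma\in\Omega$ has a representation if and only if condition 1 holds. In that case every representation is $\mathcal G$-equivalent to the one with points $(\infty,\infty)$, $(0,0)$, $(x_3,y_3),\dots,(x_n,y_n)$.

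**Cuspidal curves.** Let $\mathcal N\subset\mathbb C^9$ be the set of biquadratics with $g_2=g_3=0$. It is $\mathcal G$-invariant, because a change of $x$ moves the roots of $\Delta$ and a change of $y$ rescales $\Delta$. It contains

$$\Phi_q=(y-x)^2-q^2x,\qquad q\ne0,$$

whose discriminant $4q^2x$ has a triple root at $\infty$. Since this discriminant is not a square, $\Phi_q$ is irreducible. Its curve consists of $(\infty,\infty)$ and the points $(a^2,a^2+qa)$, $a\in\mathbb C$.

We claim that the scalar multiples of $\mathcal G$-translates of the $\Phi_q$ are dense in $\mathcal N$. It suffices to approximate those $\Phi$ whose triple root is $x=\infty$. Write $\Phi=E_2(y)x^2+E_1(y)x+E_0(y)$. Let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form on quadratics for which $\langle E,E\rangle$ is the discriminant of $E$. The condition at $\infty$ reads

$$\langle E_2,E_2\rangle=\langle E_2,E_1\rangle=\langle E_1,E_1\rangle+2\langle E_2,E_0\rangle=0.$$

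Every component of the solution set has dimension at least six. The solutions with $E_2=0$ form a set of dimension five, so those with $E_2\ne0$ are dense.

For such a solution, move the double root of $E_2$ to $\infty$ and scale so that $E_2=1$. The other two equations then give

$$\Phi=(x+\beta y)^2+\gamma x+\epsilon y+\kappa,$$

with $\beta,\gamma,\epsilon,\kappa$ arbitrary. After a small perturbation and a rescaling of $y$, we have $\beta=-1$ and $\gamma+\epsilon\ne0$. Then

$$\Phi=(y-x+\epsilon/2)^2+(\gamma+\epsilon)x+\kappa-\epsilon^2/4.$$

Translations of $x$ and $y$ turn this into $\Phi_q$ with $q^2=-(\gamma+\epsilon)$. This proves the claim.

**Necessity.** For generic $\theta$, identity (3) shows that the points $(a_i^2,a_i^2+qa_i)$ represent $\varphi(\theta)\in\Omega$. They lie on $\Phi_q=0$. Moving them to the normal form above gives conditions 1 and 2.

Both conditions are closed in $\Omega$, the second because $\mathbb P^6$ is compact. Hence they hold on all of $V_{n,1}\cap\Omega$.

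**Sufficiency.** Suppose that both conditions hold. Then $\sigma$ is represented by points $p_i$ on a curve $\Phi=0$ with $0\ne\Phi\in\mathcal N$. Choose $\Phi^{(t)}\to\Phi$, where each $\Phi^{(t)}$ is a multiple of a translate of some $\Phi_q$.

In an affine chart around $p_i$, take a line through $p_i$ on which $\Phi$ is not identically zero. Continuity of roots on this line gives points $p_i^{(t)}\to p_i$ on $\Phi^{(t)}=0$. Moving them slightly along the curve, we may avoid the translate of $(\infty,\infty)$.

Define $\sigma^{(t)}$ by (5), using these points and the original $w_i$. Then $\sigma^{(t)}\to\sigma$. For large $t$, the vector $\sigma^{(t)}$ is also represented by points $(a_i^2,a_i^2+qa_i)$ with distinct $a_i^2$. By (3), it lies in the image of $\varphi$. Hence $\sigma\in V_{n,1}$. ∎

### A.2 Proof of Corollary 1

For $n\le6$, the kernel of $\mathbf L(\sigma)$ has dimension at least three. Two homogeneous polynomials of positive degree have a common nontrivial zero on such a space. So condition 2 is automatic, and the pentads define $V_{n,1}\cap\Omega$.

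The points $(x_j,y_j)$ depend only on the $3n-6$ entries in the first three rows of $\sigma$. Near any point of $V_{n,1}\cap\Omega$ these entries can be varied freely, and (6) determines the others. Hence $d(n,1)=3n-6$ for $n=4,5,6$.

Since $\Phi_q$ is irreducible, the biquadratics restrict to an eight-dimensional space of functions on its curve. By Lemma 2, $n$ generic points of the curve impose $\min\{n,8\}$ independent conditions. So, generically on the model, $\ker\mathbf L(\sigma)$ has dimension two for $n=7$. For $n\geq 8$, the first six rows of $\mathbf L(\sigma)$ are generically independent. Where these ranks are attained, condition 2 is equivalent to the listed equations. ∎

### A.3 Proof of Theorem 2

**Lemma 4 (Extension).** *For all $n$ and $k$,*

$$d(n+2,k+1)\ \ge\ \min\Big\{d(n,k)+1,\binom n2\Big\}+n+\min\{n,2k+3\}+1.$$

*Proof.* **Parameter specialization.** Start from a generic $\theta$ for $(n,k)$. Add children $p,p'$ with $a_p=s$ and $a_{p'}=t$, and with loadings $\alpha,\beta\in\mathbb C^k$ on the old factors.

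Add a factor with parameter $q_*=-s-t+\varepsilon w$. Its loadings are $\sqrt\varepsilon\,v_i$ on the old children, $1/\sqrt\varepsilon$ on $p$, and $r/\sqrt\varepsilon$ on $p'$. For old $i,j$, the covariances are

$$\begin{aligned}
\sigma_{ij}&=\varphi_{ij}(\theta)+\varepsilon v_iv_j\Big(1+\frac{q_*}{a_i+a_j}\Big),\\
\sigma_{ip}&=f_i(s,\alpha)+v_i\,\frac{a_i+s+q_*}{a_i+s},\qquad
\sigma_{ip'}=f_i(t,\beta)+rv_i\,\frac{a_i+t+q_*}{a_i+t},\\
\sigma_{pp'}&=\alpha^\top\Big(\mathrm{Id}+\frac Q{s+t}\Big)\beta+\frac{rw}{s+t}.
\end{aligned}$$

This map is regular at $\varepsilon=0$ and takes values in $V_{n+2,k+1}$. The rank of its Jacobian at any point is therefore at most $d(n+2,k+1)$.

We evaluate the Jacobian at $\varepsilon=w=0$, $\alpha=\beta=0$, $r=1$, with $v,s,t$ generic. It is block triangular. Its row blocks are the three displayed lines, and its column blocks are $(\theta,\varepsilon)$, $(v,\alpha,\beta,r,s,t)$ and $w$. The last diagonal block is $1/(s+t)$.

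**Old block.** The columns for $\theta$ have rank $d(n,k)$. The column for $\varepsilon$ has entries $v_iv_j(1+q_*/(a_i+a_j))$. As $v$ varies, these vectors span the whole space. So this block has rank $\min\{d(n,k)+1,\binom n2\}$.

**Mixed block.** Replace $v_i$ by the coordinate $z_i=v_i(a_i-t)/(a_i+s)$. At $\varepsilon=0$,

$$\sigma_{ip}=f_i(s,\alpha)+z_i,\qquad \sigma_{ip'}=f_i(t,\beta)+r\rho(a_i)z_i,\qquad \rho(a)=\frac{a^2-s^2}{a^2-t^2}.$$

Subtract $\rho(a_i)$ times row $ip$ from row $ip'$. This clears the $z$-columns from row $ip'$, so the rows $ip$ contribute rank $n$. Now multiply the new row $ip'$ by $a_i^2-t^2$. Up to nonzero column factors, its entries in the columns $\beta_h,\alpha_h,r,s,t$ are the values at $(a_i,u_i,z_i)$ of

$$u_h(a-t)(a+t+q_h),\qquad u_h(a-s)(a+s+q_h),\qquad z(a^2-s^2),\qquad z,\qquad z\rho(a).$$

For each $h$, the two monic quadratics differ by the nonzero constant $(s-t)(s+t+q_h)$. The last three functions are independent, because $\rho$ has poles. Hence all $2k+3$ functions are linearly independent. By Lemma 2, the mixed block has rank $n+\min\{n,2k+3\}$. Adding the ranks of the three blocks proves the lemma. ∎

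**Upper bound.** There are $n(k+1)+k$ parameters, and time rescaling preserves $\varphi$. So $d(n,k)\le(n+1)(k+1)-2$. This bound equals $\binom n2-3$ at $n=2k+4$. It is at least $\binom n2$ for $n\le2k+3$.

**The case $n=2k+4$.** We have $d(6,1)=12=\binom62-3$. If $d(n,k)=\binom n2-3$, then Lemma 4 gives

$$d(n+2,k+1)\ge\binom n2-2+n+(n-1)+1=\binom{n+2}2-3.$$

By induction, the upper bound is attained for every $k$.

**The case $n>2k+4$.** Take a vector in the kernel of the Jacobian at a generic $\theta$. On every set of $2k+4$ indices, it restricts to a multiple of the time-rescaling direction $(a,0,q)$. The multiples agree, because all these restrictions share $q$. So the kernel is one-dimensional, and the upper bound is attained.

**The case $n\le2k+3$.** From $d(5,1)=9$, Lemma 4 gives $d(7,2)\ge10+5+5+1=\binom72$. If $n=2k+3$ and $d(n,k)=\binom n2$, it gives

$$d(n+2,k+1)\ge\binom n2+2n+1=\binom{n+2}2.$$

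Hence $V_{2k+3,k}$ is the whole space for $k\ge2$. The same holds for $V_{4,1}$ by Corollary 1. Smaller $n$ follow by coordinate projection. ∎

### A.4 Proof of Theorem 3

Let $\mathcal E_I$ be the span of the functions $f_if_j$ with $i<j$ in $I$.

**Lemma 5 (Products).** *For generic $\theta$ and $m=|I|$, we have $\dim\mathcal E_I=\min\{\binom m2,km\}$. Suppose further that $m\ge2k+1$, $i\notin I$ and $g\in\operatorname{span}\{f_l:l\in I\}$. Then $f_ig\in\mathcal E_I$ if and only if $g(-a_i,v)\equiv0$.*

*Proof.* **Upper bound.** Let $\mathcal D=\sum_hq_hv_h\,\partial/\partial v_h$, and put $\ell_i(v)=u_i^\top Qv=\mathcal D(u_i^\top v)$. Let $\mathcal F_I$ be the space of functions

$$b(v)+\sum_{i\in I}\frac{\ell_i(v)\mu_i(v)}{s+a_i}\qquad\text{with}\qquad \mathcal Db=\sum_{i\in I}\ell_i\mu_i,$$

where $b$ is a quadratic form and the $\mu_i$ are linear forms. On quadratic forms, $\mathcal D$ has the nonzero eigenvalues $q_g+q_h$. So the $\mu_i$ are arbitrary and determine $b$. It follows that $\mathcal F_I=\bigoplus_{i\in I}\mathcal F_{\{i\}}$ has dimension $km$.

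For $i\ne j$, the product $f_if_j$ has simple poles at $-a_i$ and $-a_j$, with residues divisible by $\ell_i$ and $\ell_j$ respectively. At infinity,

$$f_i=u_i^\top v+s^{-1}\mathcal D(u_i^\top v)+O(s^{-2}).$$

By the Leibniz rule, $f_if_j=b+s^{-1}\mathcal Db+O(s^{-2})$, where $b=(u_i^\top v)(u_j^\top v)$. The coefficient of $s^{-1}$ is the sum of the residues. Therefore $\mathcal E_I\subseteq\mathcal F_I$.

**Independence for $m=2k+1$.** Suppose that $\sum_{i<j}C_{ij}f_if_j=0$, with $C$ symmetric. Put $\omega_{ij}=C_{ij}/(a_j-a_i)$, which is skew-symmetric. The residues at $s=-a_i$ give

$$\sum_{j\ne i}\omega_{ij}\,u_{jh}\,(a_j-a_i+q_h)=0\qquad\text{for all } i,h.\tag{8}$$

We show by induction on $k$ that (8) generically forces $\omega=0$. It suffices to exhibit one parameter point where it does. For $k=0$ there is one index and nothing to prove.

For the step, take generic parameters with $k$ factors and $2k+1$ children. Add a factor with parameter $q_*=q_{k+1}$ and loadings $v_j$ on the old children. Add children $p,p'$ with $a_p=s$ and $a_{p'}=t$. Both have loading $1$ on the new factor and $0$ on the old ones. Take $q_*,v,s,t$ generic.

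For old $i$ and old $h$, the system (8) is the old system. Hence $\omega_{ij}=0$ for old $i,j$. For old $i$ and $h=k+1$, it then gives

$$\omega_{pi}=\gamma_i(a_i-t-q_*),\qquad \omega_{p'i}=-\gamma_i(a_i-s-q_*)$$

for some numbers $\gamma_i$. Put

$$r_h(a)=(a-t-q_*)(a-s+q_h),\qquad \tilde r_h(a)=(a-s-q_*)(a-t+q_h).$$

For $h\le k$, the equations at $p$ and $p'$ are

$$\sum_j\gamma_ju_{jh}r_h(a_j)=\sum_j\gamma_ju_{jh}\tilde r_h(a_j)=0.$$

The monic quadratics $r_h$ and $\tilde r_h$ differ by the nonzero constant $(s-t)(q_*+q_h)$, so they are independent. For $h=k+1$, the equations are

$$\begin{aligned}
\sum_j\gamma_jv_jr_{k+1}(a_j)+(q_*+t-s)\,\omega_{pp'}&=0,\\
\sum_j\gamma_jv_j\tilde r_{k+1}(a_j)+(q_*+s-t)\,\omega_{pp'}&=0.
\end{aligned}$$

Eliminating $\omega_{pp'}$ leaves $\sum_j\gamma_jv_jr_*(a_j)=0$, where $r_*$ is a quadratic with leading coefficient $2(s-t)\neq0$.

So $\gamma$ annihilates $2k+1$ independent functions evaluated at the $2k+1$ generic points $(a_j,u_j,v_j)$. Lemma 2 gives $\gamma=0$, and then $\omega_{pp'}=0$.

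**Combining the bounds.** Independence for $m=2k+1$ implies independence for smaller $m$. At $m=2k+1$ we have $\binom m2=km$, so $\mathcal E_I=\mathcal F_I$. For larger $I$, the space $\mathcal F_I$ is the sum of the spaces $\mathcal F_{I'}$ with $I'\subset I$ and $|I'|=2k+1$. So again $\mathcal E_I=\mathcal F_I$.

Finally, $f_ig$ lies in $\mathcal F_{I\cup\{i\}}$. It lies in $\mathcal F_I$ exactly when its residue $\ell_i(v)g(-a_i,v)$ vanishes. ∎

The rows of $\mathbf K_{I,J}$ are the products $f_if_{i'}$ evaluated at the generic points $(a_j,u_j)$, $j\in J$. Lemmas 2 and 5 give the rank formula. For unconstrained $\sigma$, the rows are distinct quadratic monomials evaluated at generic points. By Lemma 2, every minor is then a nonzero polynomial. Minors of order $km+1$ exist when $m\ge2k+2$ and $|J|>km$. ∎

### A.5 Proof of Theorem 4

Let $\theta$ be free. For an index set $S$, write $R_S$, $F_S$ and $U_S$ for the submatrices with rows $S$, and $A_S$ for the corresponding diagonal block of $A$.

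**Step 1.** By Lemma 5, the space $\mathcal E_{I\cup\{i\}}$ has dimension $k(2k+2)=|J|$. By Lemma 2, evaluation at the points indexed by $J$ is injective on it. The condition in Step 1 therefore says that $f_i\sum_l\nu_l^{(i)}f_l\in\mathcal E_I$. By Lemma 5, this means $\nu^{(i)\top}F_{I_0}(-a_i)=0$.

The matrix $F_{I_0}(-a_i)$ has rank $k$. Hence $\nu^{(i)}$ is proportional to $\nu(-a_i)$, where

$$\nu_l(s)=\pm(a_l+s)\det R_{I_0\setminus l}(s),\qquad l\in I_0,$$

with alternating signs.

**Step 2.** For $|S|=k$ we have $\det R_S(s)=\det U_S\,\det(s+U_S^{-1}A_SU_S+Q)$. So each $\nu_l$ lies in the space $\mathcal H$ of polynomials of degree at most $k+1$ whose $s^k$ coefficient is $\kappa$ times their $s^{k+1}$ coefficient. Here $\kappa=\operatorname{tr}Q+\sum_{l\in I_0}a_l$, and $\dim\mathcal H=k+1$.

The $\nu_l$ are linearly independent. To see this, label $I_0=\{0,\dots,k\}$, and specialize to $u_0=(1,\dots,1)^\top$ and $u_l=e_l$ for $l\ge1$. Then

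$$\frac{\nu_l(s)}{\nu_0(s)}=-\frac{(a_0+s+q_l)(a_l+s)}{(a_0+s)(a_l+s+q_l)},$$

and each ratio has a pole $-a_l-q_l$ that the others lack. Thus $\lambda\mapsto\lambda^\top\nu(s)$ identifies the linear forms on $\mathbb C^{I_0}$ with $\mathcal H$.

The forms used in Step 2 correspond to the elements of $\mathcal H$ that are divisible by $\prod_{i\in Z}(s+a_i)$. Their quotients by this product have the basis $1,t,t^3$, where

$$t=s+\tfrac13\Big(\kappa-\sum_{i\in Z}a_i\Big).$$

So in suitable coordinates, $z^{(i)}$ is proportional to $(t_i,1,t_i^3)$, where $t_i$ is the value of $t$ at $s=-a_i$. These are at least ten distinct points of the irreducible cubic $z_2^2z_3-z_1^3=0$. By Bézout's theorem, $\Gamma$ is proportional to this cubic.

Write $Ez=(L_1,L_2,L_3)^\top$. The equation for $E$ is

$$-3z_1^2L_1+2z_2z_3L_2+z_2^2L_3=0.$$

It forces $L_1$ to be a multiple of $z_2$. The coefficient of $z_1^2z_2$ then gives $L_1=0$, and so $(L_2,L_3)$ is proportional to $(z_2,-2z_3)$. The trace condition gives $E=\operatorname{diag}(0,1,-2)$. Hence $b_i$ is a fixed nonzero multiple of $t_i$. That is, $b_i=ca_i+e$ for constants $c\ne0$ and $e$.

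**Step 3.** Put $\gamma=(\beta+2e)/c$. Up to a constant factor, the two determinants are

$$\chi_1(\gamma)=\det(N+\gamma\sigma)_{B_1,B_2},\qquad \chi_2(\gamma)=\det(N+\gamma\sigma)_{B_3,B_4}.$$

Both have degree $2k+1$ by Lemma 3, and both vanish at $\gamma=0$ by (2).

Their coefficients involve $q$ and two disjoint sets of the remaining parameters. Since $\theta$ is free, any common root $\gamma$ is algebraic over $\mathbb Q(q)$. Then $\chi_1(\gamma)$ vanishes identically in $(a,U)$, so $\gamma=0$ by Lemma 3.

This root is simple. We have $\chi_1'(0)=\sum_{i,j}\operatorname{cof}_{ij}\sigma_{ij}$, where $\operatorname{cof}_{ij}$ are the cofactors of $N_{B_1,B_2}$. As a function of $\theta$, this sum has residue $\operatorname{cof}_{ij}u_i^\top Qu_j$ along $a_i+a_j=0$. The cofactor is a nonzero polynomial that does not involve $a_i$ or $a_j$. Hence $\chi_1'(0)\neq0$.

So the two determinants have a linear greatest common divisor. Their Sylvester matrix has a one-dimensional kernel, spanned by the vector of powers of $\beta=-2e$. Hence $\hat a_i=ca_i$ for $i\in B$.

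For $j\notin B$, the value $\hat a_j=ca_j$ solves the stated equation, by (2). The coefficient of $\hat a_j$ is a nonzero multiple of $\sum_{i\in B_1}\operatorname{cof}_i\,\sigma_{ij}$, where the $\operatorname{cof}_i$ are signed $2k\times2k$ minors of $N$. It is nonzero by the same residue argument. Thus $\hat a=ca$.

**Step 4.** The off-diagonal entries are those of $cN$. Choose disjoint sets $S,S'$ of size $2k$ that avoid $i$. A completion of rank $2k$ must satisfy

$$\hat N_{ii}=\hat N_{i,S'}\hat N_{S,S'}^{-1}\hat N_{S,i}.$$

So $\hat N=cN$, and its column space is that of $[U\ \ AU]$. The matrix $[U\ \ AU\ \ A^2U]$ has rank $3k$ by Lemma 2. Hence $\operatorname{col}\hat U=\operatorname{col}U$.

By (2), the last linear system has a solution with $\hat UP_0\hat U^\top=UU^\top$ and $\hat UP_1\hat U^\top=cUQU^\top$. The solution is unique, because $[\hat U\ \ \hat A\hat U]$ has full column rank. All systems in the procedure have polynomial size.

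**The ideal.** Choose pivots that are nonzero at $\varphi(\theta)$. Then $\eta\notin\mathcal I_{n,k}$, and the steps above show that $p_{ij}\in\mathcal I_{n,k}$. Since $\mathcal I_{n,k}$ is prime, it contains $\langle p_{ij}\rangle:\eta^\infty$.

Conversely, write (4) as $\sigma_{ij}-\hat\sigma_{ij}$. A generic pair of complex symmetric matrices is simultaneously congruent to the identity and a diagonal matrix. By continuity, $\hat\sigma\in V_{n,k}$ whenever it is defined, whether or not $\sigma\in V_{n,k}$.

So every $f\in\mathcal I_{n,k}$ satisfies $f(\sigma)=f(\sigma)-f(\hat\sigma)$ in the ring $\mathbb C[\sigma][1/\eta]$. The right side lies in the ideal generated by the differences $\sigma_{ij}-\hat\sigma_{ij}$. Clearing denominators gives $f\in\langle p_{ij}\rangle:\eta^\infty$. ∎

### A.6 Proof of Theorem 5

For parameters on $m$ indices, let $T(s)=\operatorname{col}F(s)\subset\mathbb C^m$. Let $\mathcal S$ be the Zariski closure of the image of $(s,v)\mapsto F(s)v$. It is irreducible.

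**Lemma 6 (Recovery from $\mathcal S$).** *Let $m\ge2k+4$, and let each of $\theta,\theta'$ be a time rescaling of a free point. If $\mathcal S=\mathcal S'$, then there are numbers $c\ne0$ and $b$, and an invertible monomial matrix $G$, such that*

$$a'_i=ca_i+b,\qquad U=U'G,\qquad Q'=cGQG^{-1}.$$

*Proof.* **Special fibers.** For disjoint sets $S,S'$ of size $k$, the polynomials $\det R_S(s)$ and $\det R_{S'}(s)$ have no common root. Neither of them vanishes at any $-a_j$. Both facts are generic, as the specialization $U_S=U_{S'}=\mathrm{Id}$ shows. So any $2k$ rows of $R(s)$ have rank $k$ for every $s\in\mathbb C$. The same holds for $U$.

The map $T$ extends to a morphism from $\mathbb P^1$ to the Grassmannian, with $T(\infty)=\operatorname{col}U$ and

$$T(-a_j)=\mathbb Ce_j+\{F^{(j)}(-a_j)v:\ u_j^\top Qv=0\}.$$

Here $F^{(j)}$ is $F$ with row $j$ replaced by zero. Since $m-2\ge2k$, the rank property shows that

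$$e_j\in T(s)\iff s=-a_j.\tag{9}$$

In particular $T$ is not constant, so $\dim\mathcal S=k+1$.

If $j\in S$ and $j\notin S'$, the ratio of Plücker coordinates $\det F_{S'}/\det F_S$ has a simple zero at $-a_j$. So the map from $\mathbb P^1$ to the normalization of the image of $T$ has a fiber consisting of one unramified point. It therefore has degree one, and $T$ is birational onto its image. The same statements hold for $T'$.

**The curves $T$ and $T'$ have the same image.** For $k=1$ this holds because $\mathcal S$ is the cone over the image. Let $k\ge2$. Near a general point of $\mathcal S=\mathcal S'$, both $(s,v)$ and $(s',v')$ are holomorphic coordinates. So $s$ is a holomorphic function of $(s',v')$.

Suppose that $s$ is not constant in $v'$ for some fixed $s'$. Its level sets are then hypersurfaces in $v'$. Hence

$$\dim\big(T'(s')\cap T(t)\big)\ge k-1$$

for all $t$ in a nonempty open set.

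For distinct $t_1,t_2,t_3$, the $3k$ functions $u_h(a+t_l+q_h)/(a+t_l)$ of $(a,u)$ are linearly independent. Take the $t_l$ generic in the open set. By Lemma 2, the sum $T(t_1)+T(t_2)$ is direct. This gives $2(k-1)\le k$, so $k=2$. For $k=2$ we have $m\ge 3k$, so the sum of all three spaces is direct. The plane $T'(s')$ would then contain three independent lines, which is impossible.

Therefore $s$ depends only on $s'$, and $T'(s')=T(s)$ on an open set. So the two images coincide.

**The change of parameter is affine.** Since $T$ and $T'$ are birational onto the same curve, $T=T'\circ\psi$ for a Möbius transformation

$$\psi(s)=\frac{\alpha s+\beta}{\gamma s+\delta},\qquad \alpha\delta-\beta\gamma=1.$$

By (9), $\psi(-a_j)=-a'_j$. Put $d_j=\delta-\gamma a_j$, which is nonzero, and $D=\operatorname{diag}(d_j)$. Then

$$a_j+s=d_j(\gamma s+\delta)\big(a'_j+\psi(s)\big).$$

Consequently,

$$\begin{aligned}
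\tilde R(s):=(A+s)F'(\psi(s))&=(A+s)U'+(\gamma s+\delta)DU'Q'\\
&=D\big[(\gamma s+\delta)(A'U'+U'Q')+(\alpha s+\beta)U'\big].
\end{aligned}$$

The last expression and the rank property for $\theta'$ show that $\tilde R(s)$ has rank $k$ for every $s\in\mathbb C$. Its leading coefficient also has rank $k$.

The matrices $R(s)$ and $\tilde R(s)$ have the same column space for generic $s$. So $R(s)=\tilde R(s)G(s)$ for a rational matrix $G(s)$. By the ranks just found, $G(s)$ has no pole on $\mathbb P^1$. It is therefore a constant invertible matrix $G$. Comparing coefficients gives

$$U=(U'+\gamma DU'Q')G,\qquad AU+UQ=(AU'+\delta DU'Q')G.$$

Put $\tilde Q=GQG^{-1}$. Eliminating $U$ gives

$$D^2U'Q'-\gamma DU'Q'\tilde Q-U'\tilde Q=0.\tag{10}$$

Row $j$ of (10) shows that $d_j$ is a root of $\det(z^2Q'-\gamma zQ'\tilde Q-\tilde Q)$. This polynomial in $z$ has degree $2k$. If $\gamma\ne0$, the $d_j$ are $m>2k$ distinct roots, which is impossible.

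Hence $\gamma=0$ and $U=U'G$. With $c=\delta^{-2}$, we get $a'_i=ca_i+b$ for some $b$, and (10) gives $Q'=c\tilde Q$. Both $Q$ and $Q'$ are diagonal with distinct entries, so $G$ is monomial. ∎

**The case $n\ge2k+5$.** Let $\theta$ be free, and let $\theta'$ be any complex parameter with $\varphi(\theta')=\varphi(\theta)$. Rescale time in $\theta'$ so that $a'_2+a'_3=1$. Let $\theta_-$ and $\theta'_-$ be the restrictions to the first $m=n-1$ indices. Let $\mathbb K$ be the algebraic closure of $\mathbb Q(\theta_-)$ in $\mathbb C$.

After the normalization, $\theta'_-$ has $m(k+1)+k-1$ remaining coordinates. The field they generate contains $\mathbb Q(\varphi(\theta_-))$, which has exactly this transcendence degree by Theorem 2. So these coordinates are algebraically independent and lie in $\mathbb K$. In particular, $\theta'_-$ is a time rescaling of a free point, and both $\mathcal S$ and $\mathcal S'$ are defined over $\mathbb K$.

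The column $(\sigma_{in})_{i<n}=F(a_n)u_n=F'(a'_n)u'_n$ lies in $\mathcal S'$. The coordinates of $(a_n,u_n)$ are algebraically independent over $\mathbb K$. So every polynomial over $\mathbb K$ that vanishes at this column vanishes on $\mathcal S$. Hence $\mathcal S\subseteq\mathcal S'$. Both are irreducible of dimension $k+1$, so they are equal.

Lemma 6 gives $c,b,G$, which are defined over $\mathbb K$. Repeat the argument with index $1$ deleted in place of index $n$. This gives the same $c,b,G$, because the indices $2,\dots,n-1$ determine them. So the relations of Lemma 6 hold for all $n$ indices.

After permuting factors and rescaling time, we have

$$q'=q,\qquad a'_i=a_i+b,\qquad u'_{ih}=g_hu_{ih},$$

for some $b,g_h\in\mathbb K$. The two expressions for $\sigma_{1n}$ give

$$\sum_hu_{1h}u_{nh}\Big[1+\frac{q_h}{a_1+a_n}-g_h^2\Big(1+\frac{q_h}{a_1+a_n+2b}\Big)\Big]=0.$$

By algebraic independence over $\mathbb K$, this is an identity in $(a_n,u_n)$. Letting $a_n\to\infty$ gives $g_h^2=1$, and comparing poles then gives $b=0$. So $\theta'$ is equivalent to $\theta$.

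The set of parameters that admit an inequivalent $\theta'$ is constructible over $\mathbb Q$ and contains no free point. It therefore lies in a proper algebraic subset.

**The case $n=2k+4$.** By Theorem 2, generic fibers have dimension one. They are therefore finite unions of orbits of time rescaling.

**The case $n\le2k+3$.** By Theorem 2 and $d(5,1)=9$, generic fibers have dimension at least two. Equivalence classes have dimension one, so each such fiber contains infinitely many. This also holds for admissible real parameters. By the constant rank theorem, the real fiber through a generic point has the same dimension, and the $c_i$ can be adjusted locally to keep the diagonal of $\Sigma$ fixed. ∎
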